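\documentclass[reqno,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\newcommand{\Hh}{\mathcal{H}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bZ}{\bar Z}
\newcommand{\bF}{\bar F}

\begin{document}

\title{Convexity and inflection points of the R\'enyi entropy\\ of a Dirichlet random distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We consider the R\'enyi entropy, as a function of its order, of a random distribution on $N\to\infty$ letters. The distribution is drawn from the symmetric Dirichlet law with a parameter $a=a_N$ bounded away from zero. For a uniformly chosen point of the simplex, the entropy fails to be convex with probability asymptotic to $c/\sqrt{\log N}$, where $c\approx0.042$ is explicit. More generally, we find the exact rate whenever $a=N^{o(1)}$ and $a/\log N$ has a limit in $[0,\infty]$. If $a=N^{\gamma+o(1)}$ with $0<\gamma<1/2$, the rescaled inflection points converge in distribution to the zeros of the Poisson zeta function in $(1-\sqrt{\gamma/2},1)$, together with the left endpoint when this function is positive there. If $a\ge N^{1/2-o(1)}$, the number of inflection points tends to infinity in probability.

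\medskip
\noindent\textbf{Keywords:} R\'enyi entropy, Convexity, Dirichlet distribution, Poisson zeta function.

\medskip
\noindent\textbf{Mathematics Subject Classification (2020):} 94A17, 60F05, 60G70.

\section{Introduction}

For a vector $p=(p_1,\dots,p_N)$ of positive probabilities, the R\'enyi entropy \cite{Renyi} is
\[
\Hh_\alpha(p)=\frac1{1-\alpha}\log\sum_{k=1}^Np_k^\alpha,\qquad \alpha>0,
\]
with the Shannon entropy as its value at $\alpha=1$. It is non-increasing in $\alpha$, but its second derivative $\Hh''_\alpha(p)$ has no definite sign. We call a point where $\Hh''_\alpha(p)$ changes sign an inflection point.

Buryak and Mishura \cite{BM} constructed distributions on arbitrarily large alphabets with $\Hh''_0(p)<0$, and gave numerical examples with zero, one and two inflection points. They also proved that disturbing the uniform distribution by $o(1/N)$ in each coordinate changes the entropy of a fixed order by $o(1)$. These results suggest two questions. How often is the R\'enyi entropy convex? And what shape does it take when the uniform distribution is slightly disturbed at random?

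One model covers both questions. Let $W_1,\dots,W_N$ be independent with density $x^{a-1}e^{-x}/\Gamma(a)$, $x>0$, and put
\[
p_k=\frac{W_k}{W_1+\dots+W_N},\qquad
Q_N=\PP\bigl(\alpha\mapsto\Hh_\alpha(p)\text{ is not convex on }(0,\infty)\bigr).
\]
Throughout the paper $a=a_N\ge a_0$ for a fixed $a_0>0$. The vector $p$ has the symmetric Dirichlet law. For $a=1$ it is uniform on the simplex, so $Q_N$ is the relative volume of the set of distributions with non-convex entropy. For large $a$ it is a disturbance of $(1/N,\dots,1/N)$ of size $1/(N\sqrt a)$ per coordinate.

We show that there are four regimes as $N\to\infty$.
\begin{itemize}
\item If $a/\log N\to\tau<\infty$, then $Q_N\sim c(\tau)/\sqrt{\log N}$ with an explicit $c(\tau)>0$. For $a=1$, up to an event of probability $o(Q_N)$, convexity is decided by the largest probability alone.
\item If $a/\log N\to\infty$ and $a=N^{o(1)}$, then $Q_N\sim\sqrt{\log(a/\log N)/(2\log N)}$.
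\item If $a=N^{\gamma+o(1)}$ with $0<\gamma<1/2$, then $Q_N$ tends to the probability that $\zeta_P$ has a zero in $(1-\sqrt{\gamma/2},1)$. Here $\zeta_P(s)$ is the continuation of $\sum_k\eta_k^{-s}$, and $\eta_1<\eta_2<\dots$ is a unit rate Poisson process on $(0,\infty)$. The zeros of $\zeta_P$ also describe the limit positions of the inflection points.
\item If $a\ge N^{1/2-o(1)}$, then $Q_N\to1$, and the number of inflection points tends to infinity in probability.
\end{itemize}
So convexity is typical on the simplex, although the exceptions disappear very slowly. Near the uniform distribution it is the small disturbances that destroy convexity: in this model it is lost with probability tending to one when their size is $N^{-5/4}$ or less.

We know of no earlier estimate of $Q_N$. Inflection points of the related power and Lehmer means have been studied for deterministic data \cite{KP,Sl}. The closest probabilistic results concern sums of random exponentials, that is, the random energy model of Derrida \cite{Derrida}. Limit laws for such sums were found in \cite{BKL,BBM}, and maxima of Dirichlet vectors were treated in \cite{BDM}. Kabluchko and Klimovsky \cite{KK} showed that $\zeta_P$ describes fluctuations and complex zeros of the partition function of the Gaussian model. S\"odergren \cite{Sod} obtained the same function as a limit of Epstein zeta functions of random lattices, and studied the probability that it has no real zeros in an interval.

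From these works we take the centring of the sum by a truncated mean, and the properties of $\zeta_P$ quoted in the Appendix. Their limit laws do not decide convexity, for two reasons. Convexity requires control of derivatives at all orders simultaneously, including the passage through the freezing point. Also, for $a=N^{o(1)}$ its failure is a rare event, which convergence in distribution does not detect.

Section \ref{sec2} describes $\Hh''_\alpha(p)$ in the different ranges of $\alpha$. Section \ref{sec3} contains the main theorems, and Section \ref{sec4} collects auxiliary facts about the two limit objects.

\section{The second derivative for a random distribution}\label{sec2}

Put $L=\log N$. All statements refer to sufficiently large $N$. Constants $C$, and those implied by $O(\cdot)$, may depend on $a_0$ and on the quantities declared fixed in the statement concerned.

\subsection{The form of the second derivative and the critical order}

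Let $\lambda>a$ be the solution of $N\lambda^ae^{-\lambda}=(\lambda-a)\Gamma(a)$. It exists and is unique, since $\lambda^ae^{-\lambda}/(\lambda-a)$ decreases from $\infty$ to $0$. Put
\[
b=\lambda-a,\qquad \kappa=b/\lambda\in(0,1),\qquad \sigma=b/\sqrt\lambda,
\]
so that $b=\sigma^2/\kappa$ and $\lambda=\sigma^2/\kappa^2$. We call $b$ the critical order. The variables $\alpha$, $s$ and $t$ are always related by
\[
\alpha=bs,\qquad t=\sigma(1-s),
\]
and $s_0=1/b$ corresponds to $\alpha=1$.

Let $y_1<\dots<y_N$ be the numbers $b\log(\lambda/W_k)$ in increasing order, and let $\nu$ be their counting measure. By the choice of $\lambda$, its mean is
\begin{equation}\label{mu}
\mu(dy)=e^{y-h(y)}dy,\qquad
h(y)=\lambda\Bigl(e^{-y/b}-1+\frac yb\Bigr)=\frac1{\sigma^2}\int_0^y(y-u)e^{-u/b}du.
\end{equation}
In particular, $0\le h(y)\le y^2e^{|y|/b}/(2\sigma^2)$. Denote
\begin{gather*}
Z(s)=\sum_{k=1}^Ne^{-sy_k},\qquad \bZ=\EE Z,\qquad \Delta=Z-\bZ,\qquad M=Z/\bZ,\\
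F=\log Z,\qquad \bF=\log\bZ,\qquad m=-\bF'.
\end{gather*}
For a smooth function $g$, put
\begin{equation}\label{op}
\begin{split}
\R g(s)&=2\bigl[(s-s_0)g'(s)-g(s)+g(s_0)\bigr]-(s-s_0)^2g''(s)\\
&=-\int_{s_0}^s(u-s_0)^2g'''(u)\,du .
\end{split}
\end{equation}
Since $(1-\alpha)\Hh_\alpha(p)=F(s)-\alpha F(s_0)$, two differentiations give
\begin{equation}\label{second}
(\alpha-1)^3\,\Hh''_\alpha(p)=\R F(s).
\end{equation}
Thus $\Hh''_\alpha(p)$ has the sign of $\R F(s)$ for $s>s_0$.

We shall use the function
\[
r(u)=\frac{2\bigl(u+(1-u)\log(1-u)\bigr)}{u^2}=\sum_{k\ge2}\frac{2u^{k-2}}{k(k-1)},\qquad 0\le u\le1.
\]
It increases from $r(0)=1$ to $r(1)=2$, and $r(u)\le1+u$.

\begin{lemma}\label{mean}
\begin{itemize}
\item[(i)] We have $\sigma\to\infty$, $\lambda/a\le C\sigma^2$,
\[
2L=r(\kappa)\sigma^2+O(\log\sigma),\qquad \frac aL\sim\frac{2(1-\kappa)}{\kappa^2r(\kappa)}.
\]
\item[(ii)] For $s\in[0,1]$ we have $\bZ\ge\sigma e^{t^2/2}$, $\kappa\sigma^2\le-\bF'''\le C\kappa\sigma^2/s^2$, and $|\bF^{(j)}|\le L^C$ for $1\le j\le8$.
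\item[(iii)] For $s\in[1/2,1]$ we have $\bZ\le C\sigma e^{(1+\kappa)t^2/2}$, $\sigma t\le m\le2\sigma t+2$, and $0<\bF''\le C\sigma^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $x=a+bs=\lambda(1-\kappa(1-s))$. By Stirling's formula,
\begin{equation}\label{stirling}
\bZ(s)=be^\lambda\lambda^{-x}\Gamma(x)
=\sigma\sqrt{2\pi\lambda/x}\,\exp\Bigl(r\bigl(\kappa(1-s)\bigr)\frac{t^2}2+\theta\Bigr),
\end{equation}
where $0<\theta<1/(12a_0)$. At $s=0$ this reads
\[
L=\log\sigma+\tfrac12\log(\lambda/a)+\tfrac12r(\kappa)\sigma^2+O(1).
\]
If $\kappa\le1/2$, then $\lambda/a\le2$. Otherwise $\lambda/a\le4\sigma^2/a_0$. Together with $a=\sigma^2(1-\kappa)/\kappa^2$, this proves (i).

For the digamma function $\psi$ and $x\ge a_0$ we have $0<\log x-\psi(x)<1/x$. Moreover, $(-1)^{j+1}\psi^{(j)}(x)=j!\sum_{k\ge0}(x+k)^{-j-1}$ lies between $x^{-j}$ and $C_jx^{-j}$ for $j\ge1$. Since $m=b(\log\lambda-\psi(x))$, we get
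\[
\sigma t\le m\le\frac\lambda x(\sigma t+1),\qquad
1\le\frac{(-1)^j\bF^{(j)}}{\sigma^2\kappa^{j-2}}\le C_j\Bigl(\frac\lambda x\Bigr)^{j-1}\quad(j\ge2).
\]
Now (ii) and (iii) follow from \eqref{stirling} and $1\le\lambda/x\le\min(\lambda/a,1/s)$.
\end{proof}

\subsection{Behavior of the second derivative at small orders}

From now on $s_1\in(1/2,1)$ is fixed. We repeatedly use two elementary inequalities:
\begin{equation}\label{elem}
\EE\Bigl(\int\varphi\,d(\nu-\mu)\Bigr)^2\le\int\varphi^2d\mu,\qquad
\sup_{[u_1,u_2]}|g|\le|g(u_1)|+\int_{u_1}^{u_2}|g'|.
\end{equation}

\begin{lemma}\label{small}
Outside an event of probability at most $L^C\kappa^{-1}e^{-\sigma^2(1-s_1)^2/2}$, we have $\Hh''_\alpha(p)>0$ for all $0<\alpha\le bs_1$.
\end{lemma}

\begin{proof}
Let $s\in[0,s_1]$, $s'=\min(2s,1)$ and $0\le j\le4$. Estimating the part $y\le0$ by its first moment and the part $y>0$ by its variance, we obtain
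\[
\EE|\Delta^{(j)}(s)|\le2\int_{-\infty}^0|y|^je^{(1-s_1)y}dy+\bZ^{(2j)}(s')^{1/2}\le L^C\bZ(s')^{1/2}.
\]
The function $s\mapsto\frac12\bF(s')-\bF(s)$ is non-decreasing. On $[0,1/2]$ this follows from the convexity of $\bF$, and on $[1/2,1]$ from $m\ge0$. By Lemma \ref{mean}, its value at $s_1$ is at most $C-\sigma^2(1-s_1)^2/2$. Since $M-1=\Delta/\bZ$, the Leibniz rule gives
\[
\EE|(M-1)^{(j)}(s)|\le L^Ce^{-\sigma^2(1-s_1)^2/2}.
\]
By \eqref{elem} and Markov's inequality, outside an event of the stated probability we have $|(M-1)^{(j)}|\le\kappa/2$ on $[0,s_1]$ for $j\le3$. On this interval, then,
\[
F'''=\bF'''+(\log M)'''\le-\kappa\sigma^2+C\kappa<0.
\]
It remains to apply \eqref{op} and \eqref{second}.
\end{proof}

\subsection{Contribution of the largest probabilities}

Write $\Delta=A-B$, where
\[
A(s)=\int_{y\le0}e^{-sy}d\nu+\int_{y>0}e^{-sy}d(\nu-\mu),\qquad B(s)=\int_{y\le0}e^{-sy}d\mu.
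\]
Put $\xi=e^{y_1}$, so that the largest probability contributes $\xi^{-s}$ to $Z(s)$. Let
\[
K=\max_{0\le j\le4}\ \sup_{s_1\le s\le11/10}\Bigl|\frac{d^j}{ds^j}\bigl(A(s)-\xi^{-s}\bigr)\Bigr|.
\]

\begin{lemma}\label{prob}
\begin{itemize}
\item[(i)] $\EE K^{3/2}\le C$.
\item[(ii)] $\PP(\xi\le x)\le x$ for all $x>0$, and $\PP(\xi>\sqrt\sigma)\le e^{-\sqrt\sigma/2}$. If $x_N\to0$ and $x_N\ge\sigma^{-2}$, then $\PP(\xi\le x_N)\sim x_N$.
\item[(iii)] $\PP(|M(s_0)-1|>\kappa/2)\le C/N$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We have
\[
A(s)-\xi^{-s}=\sum_{k\ge2,\ y_k\le0}e^{-sy_k}-e^{-sy_1}\mathbf 1_{\{y_1>0\}}+\int_{y>0}e^{-sy}d(\nu-\mu).
\]
The middle term and its derivatives are bounded by constants. The $j$th derivative of the last term has second moment at most $\int_0^\infty y^{2j}e^{(1-2s_1)y}dy$. By \eqref{elem}, its contribution to $K$ has bounded second moment.

The first term contributes at most $Cn\,e^{-6y_2/5}\mathbf 1_{\{y_2\le0\}}$, where $n=\nu((-\infty,0])$ is binomial with mean at most one. All moments of $n$ are bounded. Since $\PP(y_2\le-u)\le e^{-2u}/2$, the other factor has bounded moments of every order below $5/3$. H\"older's inequality gives (i).

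(ii) We have $\PP(\xi>x)=(1-\mu((-\infty,\log x])/N)^N$, and
\[
\mu((-\infty,\log x])=x\int_0^\infty e^{-z-h(\log x-z)}dz.
\]
The integral is at most one. By the bound on $h$, it tends to one uniformly for $\sigma^{-2}\le x\le\sigma$.

(iii) The variable $M(s_0)=\sum_kW_k/(Na)$ has mean one and variance $1/(Na)$. Chebyshev's inequality gives the bound $4/(Na\kappa^2)=4\lambda/(Na\sigma^2)\le C/N$.
\end{proof}

Fix $\eps\in(0,1]$, and let $\delta=\delta_N\in[1/\sigma,1]$. We call a sample \emph{$(\eps,\delta)$-regular} if
\begin{equation}\label{reg}
\eps\delta\le\xi\le\sqrt\sigma,\qquad K\le\delta^{-3/4},\qquad |M(s_0)-1|\le\kappa/2.
\end{equation}
For such samples
\begin{equation}\label{Abound}
|A^{(j)}(s)|\le C\delta^{-1}\bigl(1+\log(1/\delta)\bigr)^j\le C\sigma^j/\delta,\qquad s\in[s_1,1],\ 0\le j\le3.
\end{equation}
The next two lemmas are deterministic, and their estimates are uniform over regular samples.

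\subsection{Behavior of the second derivative below the critical order}

For $s\in[s_1,1)$ put
\[
G(s)=\R\bF(s)+2\log M(s_0),\qquad \Theta(s)=\frac{(s-s_0)^2m(s)^2}{(1-s)\bZ(s)}.
\]
Since $F=\bF+g$ with $g=\log M$, we have
\begin{equation}\label{decomp}
\R F=G-\Theta U,\qquad\text{where }\ U=\frac{(s-s_0)^2g''-2(s-s_0)g'+2g}{\Theta}.
\end{equation}

\begin{lemma}\label{below}
Let the sample be $(\eps,\delta)$-regular.
\begin{itemize}
\item[(i)] On $[s_1,1)$ we have $\kappa\sigma^2/30\le G\le C\kappa\sigma^2$ and $|G'|\le C\kappa\sigma^2$.
\item[(ii)] There is a constant $T_0\ge1$ such that, for $s_1\le s\le1-T_0/\sigma$,
\begin{gather}
C^{-1}\sigma^2e^{-(1+\kappa)t^2/2}\le\Theta\le C\sigma^2te^{-t^2/2},\label{theta}\\
U=(1-s)A(s)-1+O(q/t),\qquad q=1+(1-s)/\delta.\label{U}
\end{gather}
In particular, $|U|\le Ct$ there. The constants do not depend on $\delta$.
\item[(iii)] If $\delta$ and $s_2\in(s_1,1)$ are fixed, then $U-\bigl((1-s)A-1\bigr)\to0$ in $C^1[s_1,s_2]$.
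\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from the integral in \eqref{op}, Lemma \ref{mean}(ii) and $|\log M(s_0)|\le\kappa$. The bounds \eqref{theta} follow from Lemma \ref{mean}(ii),(iii).

By \eqref{mu}, $0\le B^{(j)}\le j!(1-s)^{-j-1}$. Also $(1-s)B=\EE e^{-h(-X)}$, where $X$ is exponential with rate $1-s$. For $t\ge1$ we have $\beta:=b(1-s)=\sigma t/\kappa\ge2$, and
\[
\EE h(-X)=\frac{\lambda}{\beta(\beta-1)}\le\frac2{t^2}.
\]
Hence $(1-s)B=1+O(t^{-2})$.

By \eqref{Abound} and the bounds on $B^{(j)}$, we have $|\Delta^{(j)}|\le C\sigma^jq/(1-s)$ for $j\le2$ and $t\ge1$. Put $\omega=q/((1-s)\bZ)$. As $q\le1+t$, we have $\omega\le2e^{-t^2/2}$. Using $m\ge\sigma t$ and $\bF''\le C\sigma^2$, we obtain
\begin{gather*}
M-1=O(\omega),\qquad M'=\frac{\Delta'+m\Delta}{\bZ}=O(m\omega),\\
M''=\frac{\Delta''+2m\Delta'+(m^2-\bF'')\Delta}{\bZ}=m^2\Bigl(\frac\Delta\bZ+O\Bigl(\frac\omega t\Bigr)\Bigr).
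\end{gather*}
Choose $T_0$ so that $|M-1|\le1/2$ for $t\ge T_0$. Then $g=O(\omega)$, $g'=O(m\omega)$ and $g''=m^2(\Delta/\bZ+O(\omega/t))$. Substitution into \eqref{decomp} gives $U=(1-s)\Delta+O(q/t)$, which implies \eqref{U}. Finally, $(1-s)|A|\le Cq\le2Ct$, so $|U|\le Ct$.

In the situation of (iii), $\Delta$ and its first three derivatives are bounded on $[s_1,s_2]$. Hence $g-\Delta/\bZ$ and its first three derivatives are $O(L^C/\bZ^2)$. Replacing $g$ by $\Delta/\bZ$ in \eqref{decomp} therefore changes $U$ and $U'$ by $O(L^C/\bZ)=o(1)$. After this replacement, $U/(1-s)$ becomes
\[
\Delta+\frac{2m\Delta'+\Delta''-\bF''\Delta}{m^2}-\frac{2(\Delta'+m\Delta)}{(s-s_0)m^2}+\frac{2\Delta}{(s-s_0)^2m^2}.
\]
Here $m\ge(1-s_2)\sigma^2$, while $m$, $\bF''=-m'$ and $\bF'''$ are $O(\sigma^2)$. So all terms but the first are $O(\sigma^{-2})$ in $C^1[s_1,s_2]$. By dominated convergence, $B\to1/(1-s)$ in $C^1[s_1,s_2]$, and (iii) follows.
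\end{proof}

\subsection{Behavior of the second derivative at and above the critical order}

For $t\in\mathbb R$ and $w\ge0$, denote
\begin{equation}\label{Jv}
J(t)=\int_0^\infty e^{tz-z^2/2}dz,\qquad v(w,t)=\frac{\partial^2}{\partial t^2}\log\bigl(w+J(t)\bigr).
\end{equation}

\begin{lemma}\label{above}
Let the sample be $(\eps,\delta)$-regular, let $T>0$ be fixed, and put $w=1/(\sigma\xi)\le1/\eps$. Then
\begin{itemize}
\item[(i)] $\sigma^{-2}\R F(s)=r(\kappa)-v(w,t)+o(1)$ uniformly for $-2\le t\le T$;
\item[(ii)] $\R F(s)>0$ for all $s\ge1+2/\sigma$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The substitution $y=\sigma z$ gives
\[
Z(s)=A(s)+\sigma\int_0^\infty e^{tz-h(\sigma z)}dz,\qquad h(\sigma z)=\int_0^z(z-u)e^{-u/\sqrt\lambda}du.
\]
The last integral increases to $z^2/2$ as $\lambda\to\infty$. For $\lambda\ge\lambda_0$ it is at least $\sqrt{\lambda_0}\,z-\lambda_0$. Since $\lambda\ge\sigma^2\to\infty$, dominated convergence applies uniformly in $t\le T$. Further, $K\le\sigma^{3/4}$, $|y_1|\le\log(\sigma/\eps)$ and $\xi^{-s}=\sigma we^{ty_1/\sigma}$. Consequently,
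\begin{equation}\label{window}
(-1)^j\sigma^{-1-j}Z^{(j)}(s)=J^{(j)}(t)+w\mathbf 1_{\{j=0\}}+o(1),\qquad j=0,1,2.
\end{equation}
Thus $F=\log\sigma+O(1)$, $F'=O(\sigma)$ and $F''=\sigma^2(v(w,t)+o(1))$. Also
\[
F(s_0)=L+\log(a/\lambda)+\log M(s_0)=L+O(\log\sigma).
\]
So $D(s):=(s-s_0)F'(s)-F(s)+F(s_0)$ satisfies $2D=r(\kappa)\sigma^2+O(\sigma)$. As $\R F=2D-(s-s_0)^2F''$, this proves (i).

(ii) We have $D'=(s-s_0)F''\ge0$ for $s\ge s_0$, so $2D(s)\ge(1-o(1))\sigma^2$ for all $s\ge1$. It suffices to show that $s^2F''(s)\le\frac34\sigma^2$ for $s\ge1+2/\sigma$.

Let $\langle\cdot\rangle_s$ denote the mean with weights $e^{-sy_k}/Z(s)$. Then $F''(s)$ is the variance of $y$, so $F''(s)\le\langle(y-y_1)^2\rangle_s$. The right side is non-increasing in $s$, because its derivative is minus the covariance of two increasing functions of $y\ge y_1$. By \eqref{window}, its value at $s=1+2/\sigma$ is
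\[
\sigma^2\Bigl(\frac{J''(-2)}{w+J(-2)}+o(1)\Bigr)\le\sigma^2\Bigl(\frac12+o(1)\Bigr).
\]
Here we used that the law on $(0,\infty)$ with density proportional to $e^{-2z-z^2/2}$ is stochastically smaller than the exponential law with rate $2$. Since $(6/5)^2/2<3/4$, the range $s\le6/5$ is settled.

For $s\ge6/5$, the inequality $x^2e^{-x}\le Ce^{-11x/12}$, $x\ge0$, gives
\begin{align*}
s^2F''(s)&\le\sum_ks^2(y_k-y_1)^2e^{-s(y_k-y_1)}\le C\xi^{11/10}Z(11/10)\\
&\le C\bigl(1+\xi^{11/10}(K+10)\bigr)=O(\sigma^{13/10})=o(\sigma^2).\qedhere
\end{align*}
\end{proof}

\section{Probability of convexity and inflection points}\label{sec3}

\subsection{Rate of convergence when convexity is typical}

For $\varrho>1$ define
\begin{equation}\label{wstar}
w_*(\varrho)=\min_{t:\ J''(t)\ge2\sqrt\varrho\,J'(t)}\left(\frac{J''(t)-\sqrt{J''(t)^2-4\varrho J'(t)^2}}{2\varrho}-J(t)\right).
\end{equation}
By Lemma \ref{threshold}, the minimum exists and is positive.

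\begin{theorem}\label{rate}
Let $a=a_N\ge a_0>0$ and $N\to\infty$.
\begin{itemize}
\item[(i)] Let $a/\log N\to\tau\in[0,\infty)$. Let $\kappa_\tau$ be the unique solution in $(0,1]$ of $2(1-u)=\tau u^2r(u)$, and put $\varrho=r(\kappa_\tau)$. Then
\[
Q_N\sim\frac{\sqrt{\varrho/2}}{w_*(\varrho)\sqrt{\log N}}.
\]
In particular, $Q_N\sim1/\bigl(w_*(2)\sqrt{\log N}\bigr)$ for every fixed $a>0$.
\item[(ii)] Let $a/\log N\to\infty$ and $\log a=o(\log N)$. Then
\[
Q_N\sim\sqrt{\frac{\log(a/\log N)}{2\log N}}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Take $s_1=3/4$ and fix a small $\eps>0$. In each case we shall choose $\delta\ge1/\sigma$ with $\delta\to0$. Let $\mathcal E$ be the event that the sample is $(\eps,\delta)$-regular and the conclusion of Lemma \ref{small} holds. By Lemma \ref{mean}(i), $\kappa^{-2}=\lambda/\sigma^2\le Ca=N^{o(1)}$ and $\sigma^2\ge(1-o(1))L$. Therefore Lemmas \ref{small} and \ref{prob} give
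\begin{equation}\label{bad}
\PP(\mathcal E^c)\le\eps\delta+e^{-\sqrt\sigma/2}+C\delta^{9/8}+C/N+N^{-1/32+o(1)}=(\eps+o(1))\delta.
\end{equation}
On $\mathcal E$, by Lemma \ref{above}(ii), it remains to find the sign of $\R F$ on $[3/4,1+2/\sigma]$.

\medskip
(i) By Lemma \ref{mean}(i), $\kappa\to\kappa_\tau>0$ and $\sigma^2\sim2L/\varrho$. Take $\delta=1/\sigma$ and write $w_*=w_*(\varrho)$. If $T$ is a sufficiently large constant, then on $\mathcal E$ Lemma \ref{below} gives
\[
\R F\ge\sigma^2\bigl(\kappa/30-Ct^2e^{-t^2/2}\bigr)>0,\qquad 3/4\le s\le1-T/\sigma.
\]
By Lemma \ref{threshold} and compactness, we may enlarge $T$ so that
\[
\max_{0\le w\le w_*-\eps}\ \max_{-2\le t\le T}v(w,t)<\varrho<\min_{w_*+\eps\le w\le1/\eps}\ \max_{-2\le t\le T}v(w,t).
\]
Now Lemma \ref{above}(i) shows that on $\mathcal E$, with $w=\delta/\xi$, the entropy is
\begin{equation}\label{dich}
\text{convex if }w\le w_*-\eps,\qquad\text{not convex if }w\ge w_*+\eps.
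\end{equation}
By Lemma \ref{prob}(ii), $\PP(w\ge x)\sim\delta/x$ for each fixed $x>0$. With \eqref{bad} this gives
\[
\frac1{w_*+\eps}-\eps\le\liminf\frac{Q_N}\delta\le\limsup\frac{Q_N}\delta\le\frac1{w_*-\eps}+\eps.
\]
Letting $\eps\to0$ proves (i).

\medskip
(ii) Here $\kappa\to0$, $\sigma^2\sim2L$ and $\kappa^2\sim2L/a$. Put
\[
t_*=\sqrt{2\log(1/\kappa)}\to\infty,\qquad \delta=\frac{t_*}\sigma\sim\sqrt{\frac{\log(a/L)}{2L}}\to0,
\]
and work on $\mathcal E$. For $s\ge3/4$ and $t\ge(1+\eps)t_*$, Lemma \ref{below} gives
\[
\Theta|U|\le C\sigma^2t_*^2\kappa^{(1+\eps)^2}=o(\kappa\sigma^2),
\]
so $\R F>0$ there. We also have $w\le1/(\eps t_*)\to0$, and $v(0,t)<1$ by Lemma \ref{threshold}. Hence Lemma \ref{above}(i) gives $\R F>0$ for $-2\le t\le T$, for any fixed $T$.

In the remaining range $T\le t\le(1+\eps)t_*$, with $T\ge T_0$, we have $q\le3$ and $(1-s)K\le2\delta^{1/4}$. So \eqref{U} becomes
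\begin{equation}\label{Uone}
U=(1-s)\xi^{-s}-1+O(1/t)+o(1).
\end{equation}

Suppose that $\xi\ge(1+2\eps)\delta$. Then $(1-s)\xi^{-s}\le(1+\eps)/(1+2\eps)$ throughout this range. If $T$ is large enough, $U<0$ there, and the entropy is convex.

Suppose that $\xi\le(1-2\eps)\delta$, and take $t=(1-\eps)t_*$. Since $(1-s)|\log\xi|\le\delta\log(1/(\eps\delta))\to0$, formula \eqref{Uone} gives $U\ge\eps$. By \eqref{theta},
\[
\Theta\ge C^{-1}\sigma^2\kappa^{(1+\kappa)(1-\eps)^2},
\]
whereas $G\le C\kappa\sigma^2$. So $\R F<0$ at this point, and the entropy is not convex.

By Lemma \ref{prob}(ii) and \eqref{bad}, all limit points of $Q_N/\delta$ lie in $[1-3\eps,1+3\eps]$. Letting $\eps\to0$ completes the proof.
\end{proof}

\begin{corollary}\label{simplex}
Let $p$ be uniform on the simplex. Up to an event of probability $o(Q_N)$, the R\'enyi entropy of $p$ is non-convex if and only if
\[
N\max_kp_k>\log N+\tfrac12\log\log N+\log w_*(2).
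\]
\end{corollary}

\begin{proof}
For $a=1$ we have $\lambda=L+o(1)$, $b=\lambda-1$ and $\sigma^2\sim L$. On the event $\mathcal E$ of the previous proof, $y_1=O(\log L)$, and hence
\[
\max_kW_k=\lambda e^{-y_1/b}=L+\tfrac12\log L+\log w+o(1).
\]
Outside an event of probability at most $N^{-1/2}$ we have $|\sum_kW_k-N|\le N^{3/4}$, and then $N\max_kp_k$ has the same expansion. By \eqref{bad} and \eqref{dich}, the two events in the statement differ with probability at most
\[
(\eps+o(1))\delta+\PP(|w-w_*(2)|<\eps)\le(C'\eps+o(1))\delta,
\]
where $C'$ does not depend on $\eps$. Let $\eps\to0$.
\end{proof}

\begin{remark}
Numerical evaluation of \eqref{wstar} gives $w_*(2)\approx23.9$, attained near $t=2.55$, so $1/w_*(2)\approx0.042$. These values are not used in the proofs.
\end{remark}

\subsection{Disturbed uniform distribution and zeros of the Poisson zeta function}

Let $\eta_1<\eta_2<\dots$ be a unit rate Poisson process on $(0,\infty)$. By \cite[Theorem 2.6]{KK}, almost surely the limit
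\[
\tilde\zeta_P(s)=\lim_{X\to\infty}\Bigl(\sum_{\eta_k\le X}\eta_k^{-s}-\int_1^Xx^{-s}dx\Bigr)
\]
exists locally uniformly in $\operatorname{Re}s>1/2$. The Poisson zeta function is
\[
\zeta_P(s)=\tilde\zeta_P(s)+\frac1{s-1}.
\]
It equals $\sum_k\eta_k^{-s}$ for $s>1$, and tends to $-\infty$ as $s\uparrow1$.

We say that finite random sets converge in distribution if they can be realized on one probability space so that, almost surely, their cardinalities eventually equal that of the limit and their ordered elements converge.

\begin{theorem}\label{zeta}
\begin{itemize}
\item[(i)] Let $\log a/\log N\to\gamma\in(0,1/2)$, and put $s_\gamma=1-\sqrt{\gamma/2}$. Let $\mathcal Z_\gamma$ consist of the zeros of $\zeta_P$ in $(s_\gamma,1)$ and, if $\zeta_P(s_\gamma)>0$, of the point $s_\gamma$. Then the set of all inflection points of $\alpha\mapsto\Hh_\alpha(p)$, divided by $\sqrt{2a\log N}$, converges in distribution to $\mathcal Z_\gamma$. Moreover,
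\[
\lim_{N\to\infty}Q_N=\PP\bigl(\zeta_P\text{ has a zero in }(s_\gamma,1)\bigr)\in(0,1).
\]
\item[(ii)] Let $\liminf\log a/\log N\ge1/2$. Then the number of inflection points tends to infinity in probability. In particular, $Q_N\to1$.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{mean}(i), $\kappa^2\sim2L/a\to0$, $\sigma^2\sim2L$ and $b\sim\sqrt{2aL}$. Fix $s_1\in(1/2,s_\gamma)$ in case (i), and any $s_1\in(1/2,1)$ in case (ii).

\medskip
\emph{Convergence of $A$.} The density of $\mu$ is at most $e^y$ and converges to $e^y$. So, for every fixed $Y>0$, the restriction of $\nu$ to $(-\infty,Y]$ converges in total variation to that of the Poisson process $\{\log\eta_k\}$. The contribution of $y>Y$ to $A^{(j)}(s)$, $s\ge s_1$, has second moment at most $\int_Y^\infty y^{2j}e^{(1-2s_1)y}dy$. By \eqref{elem}, this contribution tends to zero in probability in $C^4[s_1,11/10]$ as $Y\to\infty$, uniformly in $N$. Therefore
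\[
(\xi,A)\to(\eta_1,\tilde\zeta_P)\quad\text{in distribution in }\mathbb R\times C^4[s_1,11/10].
\]

The event $|M(s_0)-1|\le\kappa/2$ has probability tending to one. In case (i) so does the conclusion of Lemma \ref{small}, because the bound there is $N^{\gamma/2-(1-s_1)^2+o(1)}$. Apply Skorokhod's representation theorem to $(\xi,A)$ and the indicators of these events. Note that $A$ determines $Z$, and hence the entropy. We may thus assume that the convergence is almost sure and that these events occur for all large $N$.

Fix an outcome for which this holds, and for which the almost sure properties in Lemma \ref{zeros} hold. For large $N$ the samples are $(1,\delta)$-regular with a constant $\delta$ that depends on the outcome.

\medskip
\emph{Orders near and above $b$.} Put $U_\infty(s)=(1-s)\zeta_P(s)=(1-s)\tilde\zeta_P(s)-1$. Choose $s_2\in(s_1,1)$, larger than $s_\gamma$ in case (i), so that $U_\infty\le-1/2$ on $[s_2,1]$. Since $q$ is bounded, \eqref{U} gives $U<0$ on $[s_2,1-T/\sigma]$ for a large constant $T$. Since $w\to0$ and $v(0,t)<1$, Lemma \ref{above} gives $\R F>0$ on $[1-T/\sigma,\infty)$. Hence $\R F>0$ on $[s_2,\infty)$.

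\medskip
\emph{The interval $[s_1,s_2]$.} Here $\R F=\Theta(V-U)$ with $V=G/\Theta>0$, and $U\to U_\infty$ in $C^1$ by Lemma \ref{below}(iii). By Lemmas \ref{mean} and \ref{below}, uniformly on this interval,
\begin{equation}\label{V}
\log V=(1-s)^2L-\tfrac12\log a+o(L),\qquad (\log V)'=-m+O(1),
\end{equation}
and $(1-s_2)\sigma^2\le m\le C\sigma^2$.

\medskip
(i) By Lemma \ref{zeros}, $U_\infty(s_\gamma)\ne0$, and the finitely many zeros of $U_\infty$ in $[s_1,s_2]$ are simple. Let $I\subset(s_1,s_2)$ be a closed interval centred at $s_\gamma$ on which $U_\infty$ does not vanish. We use \eqref{V} on three ranges.
\begin{itemize}
\item To the left of $I$, $V\to\infty$ uniformly, so $V-U$ has no zeros.
\item To the right of $I$, $V\to0$ in $C^1$. So $V-U$ has exactly one zero converging to each zero of $U_\infty$, these zeros are simple, and there are no others.
\item On $I$, there are no zeros if $U_\infty(s_\gamma)<0$. If $U_\infty(s_\gamma)>0$, then $\log V-\log U$ has negative derivative on $I$, is positive at the left end and negative at the right end. So $V-U$ has exactly one zero in $I$, and it is simple.
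\end{itemize}
By Lemma \ref{small}, $\Hh''_\alpha(p)>0$ for $s\le s_1$. As $I$ can be arbitrarily short, the inflection points divided by $b$ converge to $\mathcal Z_\gamma$. In particular, for large $N$ the entropy is convex exactly when $\mathcal Z_\gamma$ is empty. Since $U_\infty(1)=-1$, this happens exactly when $\zeta_P$ has no zero in $(s_\gamma,1)$. Lemma \ref{zeros}(ii) completes the proof of (i).

\medskip
(ii) Now $(1-s_1)^2<1/4$, so \eqref{V} gives $V\to0$ uniformly on $[s_1,s_2]$. For large $N$, the function $\R F$ therefore changes sign at least as many times as $\zeta_P$ has zeros in $(s_1,1)$. By Lemma \ref{zeros}(iii), this number tends to infinity almost surely as $s_1\downarrow1/2$.
\end{proof}

\begin{remark}
Every sequence $a_N\ge a_0$ has a subsequence covered by one of the four cases of Theorems \ref{rate} and \ref{zeta}, and the proofs apply along subsequences. Hence, for such sequences, $Q_N\to0$ if and only if $\log a_N=o(\log N)$, and $Q_N\to1$ if and only if $\liminf\log a_N/\log N\ge1/2$.
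\end{remark}

\section{Appendix}\label{sec4}

We prove the properties of the function $v$ from \eqref{Jv} and of $\zeta_P$ that were used above.

\begin{lemma}\label{threshold}
We have $v(0,t)<1$ for all $t$. For $\varrho>1$, the minimum in \eqref{wstar} exists and is positive. If $0\le w<w_*(\varrho)$, then $v(w,t)<\varrho$ for all $t$. If $w>w_*(\varrho)$, then $v(w,t)>\varrho$ for some $t>0$.
\end{lemma}

\begin{proof}
Integration by parts gives $J'=1+tJ$, so $J''=J+tJ'$. Hence $v(0,t)=1-J'/J^2<1$, and for $w\ge0$
\begin{equation}\label{vbound}
v(w,t)=\frac J{w+J}\,v(0,t)+\frac{w(J')^2}{J(w+J)^2}\le1+\frac{w(J')^2}{J^3}.
\end{equation}
The inequality $v(w,t)\ge\varrho$ is equivalent to
\[
\varrho(w+J)^2-J''(w+J)+(J')^2\le0.
\]
This quadratic inequality has real solutions exactly when $J''/J'\ge2\sqrt\varrho$. The ratio $J''/J'$ is strictly increasing, because $J'$ is strictly log-convex. It equals $\sqrt{\pi/2}<2$ at $t=0$ and tends to infinity. So solutions exist exactly for $t\ge t_\varrho$, where $t_\varrho>0$. They form the interval with endpoints
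\[
w_\pm(t)=\frac{J''\pm\sqrt{(J'')^2-4\varrho(J')^2}}{2\varrho}-J.
\]

None of these intervals contains $0$, since $v(0,t)<1$. Also $w_+(t)\to\infty$ as $t\to\infty$, because $J''\ge(1+t^2)J$ for $t\ge0$. By continuity, all the intervals lie in $(0,\infty)$. By \eqref{vbound},
\[
w_-(t)\ge(\varrho-1)\,\frac{J}{(t+1/J)^2}\to\infty,\qquad t\to\infty.
\]
So $w_-$ attains a positive minimum $w_*(\varrho)$, and no smaller $w$ lies in any of the intervals.

Finally, the union of the open intervals $(w_-(t),w_+(t))$ over $t>t_\varrho$ is a continuous image of $(t_\varrho,\infty)\times(0,1)$, so it is connected. It is open, unbounded above and has infimum $w_*(\varrho)$. Hence it equals $(w_*(\varrho),\infty)$.
\end{proof}

\begin{lemma}\label{zeros}
Let $s_*\in(1/2,1)$ be fixed.
\begin{itemize}
\item[(i)] Almost surely, $\zeta_P(s_*)\ne0$ and all zeros of $\zeta_P$ in $(1/2,1)$ are simple.
\item[(ii)] The probability that $\zeta_P$ has a zero in $(s_*,1)$ lies strictly between $0$ and $1$.
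\item[(iii)] Almost surely, $\zeta_P$ has infinitely many zeros in $(1/2,1)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Condition on $\eta_2,\eta_3,\dots$. Then $\eta_1$ is uniform on $(0,\eta_2)$, and $\zeta_P(s)=\eta_1^{-s}-g(s)$ for a given smooth function $g$ on $(1/2,1)$. On the open set $\{g>0\}$ put $\phi(s)=g(s)^{-1/s}$. A point $s$ is a zero of $\zeta_P$ exactly when it lies in this set and $\phi(s)=\eta_1$. The zero is multiple exactly when, in addition, $\phi'(s)=0$. By Sard's theorem, the critical values of $\phi$ have measure zero. Also, at most one value of $\eta_1$ gives $\zeta_P(s_*)=0$.

(ii) S\"odergren \cite[Corollary 1.5]{Sod} proved that $0<\PP(\zeta_P<0\text{ on }[s_*,1))<1$. In his notation the function is $\int_0^\infty V^{-2c}dR(V)$, which equals $2^{1-2c}\zeta_P(2c)$ after rescaling the Poisson process. Together with (i), this gives (ii).

(iii) By \cite[Proposition 2.10]{KK}, or by \cite[Theorem 1.6]{Sod}, $\sqrt{2s-1}\,\zeta_P(s)$ converges in distribution to a standard normal variable as $s\downarrow1/2$. By Fatou's lemma, each of the events
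\[
\limsup_{s\downarrow1/2}\zeta_P(s)=+\infty,\qquad \liminf_{s\downarrow1/2}\zeta_P(s)=-\infty
\]
has probability at least $1/2$. Changing the Poisson process on a bounded interval changes $\zeta_P$ by a function that is bounded near $1/2$. So both are tail events, and by Kolmogorov's zero--one law both have probability one.
\end{proof}

\end{document}
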